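\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{define}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Thresholds in All-Pay Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Richman game, every position has a critical share of the chips which decides the winner and is found by repeated averaging. When both players pay their bids to each other, play must be randomized and this theorem fails. We prove a replacement for every finite acyclic game. Each position has a threshold $\rho$, computed by Richman's recursion with a nonlinear mean in place of the average. If the first player holds a share $x$ and $t=\sqrt{\log(1/\rho)}-\sqrt{\log(1/x)}$, then the player favored by the sign of $t$ can win with probability at least $1-2e^{-ct^2}$. If $\rho>0$ and $1\le t\le c\sqrt{\log(1/\rho)}$, the opponent can still win with probability at least $e^{-Ct^2}$. The constants are absolute. These bounds hold for real-valued bids, and for whole chips when each player has at least twice as many chips as the game has turns. We characterize the best exponents in a two-sided comparison of $\rho$ with the Richman value, and show that $\rho$ can be polynomially larger or polynomially smaller. Finally, we prove a Poisson limit law for long races with real-valued bids in which one player needs a fixed number of moves.
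\end{abstract}

\section{Introduction}

Suppose that two players bid chips for every move of a combinatorial game. The first thing either of them will ask about a position is how many chips it is worth. If only the higher bidder pays, Richman's theorem gives a complete answer \cite{LLPU96,LL99}. Each position has a value $R$, the average of its values after the two players' best moves. The first player wins with a share of the chips above $R$ and loses with a share below it. One pass through the game graph therefore tells both players what to bid and where to move.

Menz, Wang and Xie \cite{MWX} began the study of the all-pay version, in which each player hands his or her bid to the other. Here bids must be random, and a position carries a whole function, the probability of winning at each chip count. They showed that a single turn is a Toeplitz matrix game in which, when every chip matters, one player's optimal bid distribution can be reversed to give the other's. This yields an algorithm that tabulates the function. It leaves open how the function depends on the game, and whether any single number plays the part of $R$.

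Later work has treated neighboring models. For bids paid to a bank, Avni, Ibsen-Jensen and Tkadlec \cite{AIT} found the budgets needed to win surely, gave an approximation scheme for acyclic games, and solved ``win twice in a row'', a problem from \cite{LL99}. Avni, Jecker and \v{Z}ikeli\'c \cite{AJZ} solved all-pay mean-payoff games on strongly connected graphs. There, if bids go to the opponent, the initial chips do not matter. They note that all-pay games with a reachability objective, the kind considered here, remain unsolved.

Our aim is to show that every such game does have a threshold, once chips are measured on the right scale, and that the threshold obeys a recursion of Richman's form.

\subsection{A Game of Sudden Death}

Suppose Bob must win $n$ bids in a row, while Alice needs only one. If Alice's share is below $2^{-n}$, Bob bids the amount of her whole holding at every turn and wins ties as the richer player. Her share at most doubles each time, so he wins. Under Richman's rules, Alice wins with any share above $2^{-n}$.

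Under all-pay rules, Bob has another resource. If Alice bids a lot and loses, she forgoes the doubling, so she should usually bid nothing. Knowing this, Bob can occasionally bid less and slow her growth. We will see that with a share $2^{-n}e^{z\sqrt n}$, $z>0$, and real-valued bids, her winning probability tends to
\[
1-e^{-z^2/(4\kappa)},\qquad \kappa=\int_0^1\log\Bigl(\frac{2}{2-a}\Bigr)\frac{da}{1+a}\approx0.186 .
\]
So the logarithm of the share she needs is $-n\log2$, with an uncertainty of order $\sqrt n$. This square-root uncertainty turns out to be common to all lopsided games.

\subsection{Overview of Results}

Everything is built from one auction. Alice bids $a\in[0,1]$, Bob bids $b\ge0$, and Alice receives $\log(1-a+b)$, plus a prize $J$ if $a>b$. Let $w(J)$ be the value of this zero-sum game. Section \ref{auction} studies it through a continuous form of the Reverse Theorem of \cite{MWX}.

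In a finite acyclic game, put $\theta=\infty$ where Alice has won and $\theta=0$ where Bob has won. Elsewhere put
\[
\theta=\theta^-+w(\theta^+-\theta^-),
\]
where $\theta^+$ and $\theta^-$ are the best values that Alice and Bob can reach on winning the bid. The threshold is $\rho=e^{-\theta}$. With $\log\frac{2}{1+e^{-J}}$ in place of $w(J)$, this would be exactly Richman's recursion.

Our main result, Theorem \ref{main}, says that the game changes hands as $\sqrt{\log(1/x)}$ crosses $\sqrt\theta$, where $x$ is Alice's share. The error probability has a Gaussian bound whose constants do not depend on the size or shape of the game. The strategies are explicit, and their moves do not depend on the chips. When $\theta$ is large and finite there is a matching lower bound on Bob's chances, so the transition in $\log x$ has width of order exactly $\sqrt\theta$. The theorem is proved for real-valued bids, and then for whole chips when each player has at least twice as many chips as there are turns. It says most about lopsided positions. For a balanced position it bounds the effect of a large lead in chips, but it does not give the winning probability for comparable holdings.

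In Section \ref{computing} we show that $R^{\gamma_+}\le\rho\le R^{\gamma_-}$. The best exponents are determined by $w$ and satisfy $0<\gamma_-<1$ and $3/2\le\gamma_+<\infty$. We then estimate the thresholds of races, and find the limiting winning probability, with real-valued bids, when Alice needs a fixed number of moves.

\section{Strategies in the logarithmic auction}\label{auction}

We use the model of \cite{MWX}. A \textbf{game} is a finite acyclic directed graph with two sinks, $\mathcal A$ and $\mathcal B$, where players $A$ and $B$ respectively win. At every other position $G$, the players have nonempty sets of moves $\mathcal S_A(G)$ and $\mathcal S_B(G)$. Each turn they bid simultaneously and pay their bids to each other, and the higher bidder decides who moves. Ties go to the richer player, or to $A$ if the holdings are equal.

Except in Section \ref{whole}, bids are real and the holdings sum to $1$. We write $v_A(G,x)$ and $v_B(G,x)$ for the suprema of the winning probabilities that the two players can guarantee when $A$ holds $x$. Clearly $v_A+v_B\le1$, and we never need equality.

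For a function $f$ on positions, let $f^+(G)$ be the larger and $f^-(G)$ the smaller of the two numbers
\[
\max_{\mathcal S_A(G)}f\qquad\text{and}\qquad\min_{\mathcal S_B(G)}f .
\]
Let $G'$ be the next position. Player $A$ can always ensure $f(G')\ge f^-(G)$, and can ensure $f(G')\ge f^+(G)$ when she wins the bid. Player $B$ can always ensure $f(G')\le f^+(G)$, and can ensure $f(G')\le f^-(G)$ when he wins it. A player who does so \textbf{moves greedily} for $f$.

If $A$ holds $x$ and the bids are $xa$ and $xb$, her holding is multiplied by $1-a+b$. This suggests the auction with bids $a\in[0,1]$ and $b\ge0$ and payoff
\[
Z_J=\log(1-a+b)+J\,\one_{a>b}.
\]
We also need players who like or dislike risk, so we put $\CE_\lambda Z=\lambda^{-1}\log\E e^{\lambda Z}$ and $\CE_0Z=\E Z$. By Jensen's inequality, $\CE_\lambda Z$ is nondecreasing in $\lambda$. Throughout,
\[
\sigma=\sigma(J)=\min(J,1),
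\]
and $c,C$ are positive absolute constants which may change from line to line.

\begin{define}
The pair $(\lambda,J)$ is \textbf{tame} if $0<J<\infty$, $|\lambda|\le1/4$ and $|\lambda|J\le1$.
\end{define}

\begin{prop}\label{reverse}
For each tame pair $(\lambda,J)$ there are a number $w_\lambda(J)$, a length $L\in(0,1]$ and a distribution $\mu_{\lambda,J}$ on $[0,L]$ with the following properties. Let $\nu_{\lambda,J}$ be its reverse, that is, its image under $a\mapsto L-a$.
\begin{itemize}
\item[(a)] If $a\sim\mu_{\lambda,J}$, then $\CE_\lambda Z_J\ge w_\lambda(J)$ for every $b\ge0$, with equality for $b\le L$.
\item[(b)] If $b\sim\nu_{\lambda,J}$, then $\CE_\lambda Z_J\le w_\lambda(J)$ for every $a\in[0,1]$.
\item[(c)] The distribution $\mu_{\lambda,J}$ consists of a density $g$ on $(0,L)$ and a mass at $0$, which vanishes if $L<1$. For $a\sim\mu_{\lambda,J}$,
\begin{equation}\label{apriori}
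c\sigma\le L\le C\sigma,\qquad g\ge c/J,\qquad \E\bigl[(1-a)^{-1/2};\,a>0\bigr]\le C\sigma/J .
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
Let $U(z)=(e^{\lambda z}-1)/\lambda$, or $U(z)=z$ if $\lambda=0$. Then $U$ is increasing and $U(\CE_\lambda Z)=\E U(Z)$. We have $U(Z_J)=f(a-b)$, where $f$ jumps up by $\hat J=U(J)\in[J/2,2J]$ just to the right of $0$ and elsewhere has derivative $-k$, with
\[
k(d)=(1-d)^{\lambda-1}e^{\lambda J\one_{d>0}} .
\]
For a distribution $\mu$ on $[0,1]$, put
\[
g_\mu(y)=\frac1{\hat J}\int k(a-y)\,\mu(da),\qquad \Gamma_\mu(b)=\int_0^bg_\mu(y)\,dy .
\]
Note that $g_\mu(y)\le 2^{5/4}e/\hat J\le7/\hat J$ for $y\ge1/2$.

Let $\mathcal P$ be the set of distributions on $[0,1]$ whose restriction to $(1/2,1]$ has a density at most $7/\hat J$. It is convex and weakly compact. For $b\le1$, the function $a\mapsto\int_0^bk(a-y)\,dy$ is continuous on $[0,1)$ and at most $C(1-a)^{-1/4}$, so it is uniformly integrable over $\mathcal P$. Hence $\Gamma_\mu(b)$ is finite and continuous in $\mu\in\mathcal P$. Send $\mu$ to the measure with distribution function
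\[
b\longmapsto\bigl(1-\Gamma_\mu(1)\bigr)_++\min\bigl(1,\Gamma_\mu(b)\bigr),\qquad 0\le b\le1 .
\]
This maps $\mathcal P$ continuously into itself, so by the Schauder--Tychonoff theorem it has a fixed point $\mu$. Let $L$ be the point of $(0,1]$ where $\Gamma_\mu$ reaches $1$, or $L=1$ if there is none. Then $\mu$ has the form stated in (c), with $g=g_\mu$ on $(0,L)$.

Let $\phi(b)=\int f(a-b)\,\mu(da)$. The description of $f$ gives
\[
\phi(b)-\phi(0)=\hat J\,\bigl(\Gamma_\mu(b)-\mu((0,b])\bigr),
\]
which is zero for $b\le L$ and positive for $b>L$. This proves (a), with $U(w_\lambda(J))=\phi(0)$. Against the reverse of $\mu$, a bid $a\le L$ earns $\phi(L-a)=\phi(0)$. A bid $a>L$ is possible only if $L<1$. Then the bid $L$ already wins almost surely, so a larger bid only lowers $Z_J$. This proves (b).

Since $k\ge c$ on $[-1,1)$, we have $g\ge c/J$ and hence $L\le C\sigma$. If $L\le1/2$, then $g\le C/J$ and there is no atom. So $L\ge cJ$, and \eqref{apriori} follows. If $L>1/2$, then $J\ge c$, so the density on $(1/2,1]$ is at most $C/J\le C$. Therefore $\PP(a>0)\le\Gamma_\mu(1)\le C/J$, and \eqref{apriori} follows again.
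\end{proof}

For all sufficiently large $J$, \eqref{apriori} shows that the mass at $0$ is at least $1-C/J>0$, so $L=1$. Thus $A$ usually bids nothing and $B$ usually bids the amount of her holding, as in sudden death. Taking $b=1$ in (a) gives $w_\lambda(J)=\CE_\lambda\log(2-a)$, and so
\begin{equation}\label{large}
\log2-C/J\le w_\lambda(J)\le\log2-c/J\qquad\text{for tame $(\lambda,J)$ with $J$ large.}
\end{equation}

\begin{define}
We put $w=w_0$, with $w(0)=0$ and $w(\infty)=\log2$.
\end{define}

To compare two auctions, we play an optimal strategy from one against an optimal strategy from the other.

\begin{lemma}\label{cross}
Let $(\lambda,J)$, $(\lambda_1,J_1)$ and $(\lambda_2,J_2)$ be tame, with $J_1,J_2\in[J/2,2J]$. Let $a\sim\mu_{\lambda_1,J_1}$ and $b\sim\nu_{\lambda_2,J_2}$ be independent. Then
\begin{itemize}
\item[(a)] $\E[(1-a)^{-1/2};\,a>b]\le C\sigma^2/J^2$;
\item[(b)] $\E(a-sb)^2\ge c\sigma^2$ for $1\le s\le2$;
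\item[(c)] $c\sigma^2\le(\CE_\lambda Z_J-\E Z_J)/\lambda\le C\sigma^2$ if $\lambda\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
For bounded $J$, (a) is contained in \eqref{apriori}. For large $J$, the event $a>b$ requires both $a>0$ and $b<1$. Since $\PP(b<1)\le C/J$, (a) follows from independence.

For bounded $J$, the lower bounds on $g$ and $L$ give $\E[(a-sb)^2\mid b]\ge c\sigma^3/J\ge c\sigma^2$. For large $J$ we have $\PP(a=0,\,b=1)\ge1/2$. This proves (b).

For (c), let $Y=Z_J-\E Z_J$. By Taylor's theorem,
\[
\tfrac12\lambda^2\,\E\bigl[Y^2e^{-|\lambda Y|}\bigr]\le\E e^{\lambda Y}-1\le\tfrac12\lambda^2\,\E\bigl[Y^2e^{|\lambda Y|}\bigr],
\]
so it suffices to show that both outer expectations have order $\sigma^2$. As $a,b\le C\sigma$, we have $|\log(1-a+b)|\le C\sigma(1-a)^{-1/8}$. Tameness gives $e^{|\lambda Z_J|}\le C(1-a)^{-1/4}$. Hence
\[
Z_J^2e^{|\lambda Z_J|}\le C\bigl(\sigma^2+J^2\one_{a>b}\bigr)(1-a)^{-1/2},
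\]
which has expectation at most $C\sigma^2$ by \eqref{apriori} and (a). In particular $|\E Z_J|\le C\sigma$, and the upper bound for $Y$ follows.

For the lower bound, first let $J$ be large. The event $0<b<1/4<a<1/2$ has probability at least $c/J^2$, and on it $J/2\le Y\le2J$. Now let $J$ be bounded, and let $L$ be the length of $A$'s strategy. Given $b$, there is an open interval of length $L/4$ in $(0,L/2)$ that avoids $b$. On it, $Y$ is bounded and has derivative at most $-1/2$ in $a$. This interval contributes at least $cL^3/J\ge c\sigma^2$.
\end{proof}

The next proposition is the key to the paper. Parts (b) and (c) say that the effect of risk and the effect of rescaling the prize have the same order $\sigma^2$, whatever the size of the prize.

\begin{prop}\label{compare}
Let $0<J<\infty$.
\begin{itemize}
\item[(a)] $0\le w(J')-w(J)\le(J'-J)\min(1,C/J^2)$ for $J\le J'<\infty$.
\item[(b)] $c\sigma^2\le(w_\lambda(J)-w(J))/\lambda\le C\sigma^2$ if $(\lambda,J)$ is tame and $\lambda\neq0$.
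\item[(c)] $c(1-\gamma)\sigma^2\le w(\gamma J)-\gamma w(J)\le C(1-\gamma)\sigma^2$ for $1/2\le\gamma\le1$.
\item[(d)] $w(J)=J/2-J^2/12+O(J^3)$ as $J\to0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The payoff increases with the prize, so $w$ is nondecreasing. If $J'\le2J$, playing $\mu_{0,J'}$ against $\nu_{0,J}$ gives $w(J')\le w(J)+(J'-J)\PP(a>b)$, and Lemma \ref{cross}(a) applies. For larger $J'$, subdivide $[J,J']$.

(b) Playing $\mu_{\lambda,J}$ against $\nu_{0,J}$ gives $w_\lambda(J)-w(J)\le\CE_\lambda Z_J-\E Z_J$. Playing $\mu_{0,J}$ against $\nu_{\lambda,J}$ gives the opposite inequality. Apply Lemma \ref{cross}(c) to each pair.

(c) Take independent $a\sim\mu_{0,J}$ and $b\sim\nu_{0,\gamma J}$, and put $d=a-b/\gamma\in[-2,1)$. Playing $\gamma a$ against $b$, and $a$ against $b/\gamma$, gives
\[
w(\gamma J)\ge\E\bigl[\log(1-\gamma d)+\gamma J\one_{d>0}\bigr],\qquad
w(J)\le\E\bigl[\log(1-d)+J\one_{d>0}\bigr].
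\]
The second derivative of $\log(1-d)$ is at most $-1/9$ on $[-2,1)$, so
\[
\log(1-\gamma d)-\gamma\log(1-d)\ge\gamma(1-\gamma)d^2/18 .
\]
Lemma \ref{cross}(b) now gives the lower bound.

For $J$ bounded below, the upper bound follows from $w(\gamma J)\le w(J)\le\log2$. For small $J$, take $a\sim\mu_{0,\gamma J}$, $b\sim\nu_{0,J}$ and $d=a/\gamma-b$. Then $a/\gamma$ and $b$ are at most $C\sigma\le1/2$. The two inequalities for $w$ above are reversed, and $\log(1-\gamma d)-\gamma\log(1-d)\le C(1-\gamma)d^2$.

(d) For small $J$, the strategy $\mu_{0,J}$ has no atom and $L=O(J)$. Its density satisfies
\[
Jg(y)=\E(1-a+y)^{-1}=1+\E a-y+O(J^2).
\]
So $g$ is constant up to a factor $1+O(J)$, and $\E a=L/2+O(J^2)$. Integrating over $(0,L)$ gives $L=J+O(J^3)$. It follows that $\E(L-a)=J/2+J^2/12+O(J^3)$ and $\E(L-a)^2=J^2/3+O(J^3)$. Finally, $w(J)=\E\log(1+L-a)$ by Proposition \ref{reverse}(a) with $b=L$.
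\end{proof}

In particular, $w$ is continuous on $[0,\infty]$, and $s+w(s'-s)$ is nondecreasing in both variables on the region $s\le s'$.

\section{Thresholds}

\begin{define}
Put $\theta(\mathcal A)=\infty$ and $\theta(\mathcal B)=0$. At other positions put
\begin{equation}\label{recursion}
\theta=\theta^-+w(\theta^+-\theta^-),
\end{equation}
with $\theta=\infty$ if $\theta^-=\infty$. The \textbf{threshold} of $G$ is $\rho(G)=e^{-\theta(G)}$.
\end{define}

\begin{theorem}[Threshold Theorem]\label{main}
There are absolute constants $c,C>0$ with the following property. Let $G$ be a position in a finite acyclic game with real-valued bids, let $0<x<1$, and put
\[
t=\sqrt{\log(1/\rho(G))}-\sqrt{\log(1/x)} .
\]
\begin{itemize}
\item[(1)] If $t\ge0$, then $v_A(G,x)\ge1-2e^{-ct^2}$. If $t\le0$, then $v_B(G,x)\ge1-2e^{-ct^2}$.
\item[(2)] If $\rho(G)>0$ and $1\le t\le c\sqrt{\log(1/\rho(G))}$, then $v_B(G,x)\ge e^{-Ct^2}$.
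\end{itemize}
Each bound is achieved by a strategy that moves greedily for $\theta$.
\end{theorem}

\subsection{Adjustments for Risk}

The recursion is designed so that a player who bids optimally in the logarithmic auction, with prize $\theta^+-\theta^-$, prevents $\log(x/\rho)$ from drifting in the opponent's favor. This alone does not control the fluctuations, since the game may be arbitrarily long. We therefore make the player slightly averse to risk, and pay for it by slightly rescaling all the prizes. When $J=\infty$, we read $Z_J$ as $\infty$ if $a>b$ and as $\log(1-a+b)$ otherwise.

\begin{lemma}\label{safe}
There is an absolute constant $K\ge2$ such that the following hold for $0<\lambda\le1/(2K)$ and $J\in[0,\infty]$.
\begin{itemize}
\item[(a)] For $\gamma=1-K\lambda$, some random bid $a\in[0,1)$ gives $\CE_{-\lambda}Z_{\gamma J}\ge\gamma w(J)$ for all $b\ge0$.
\item[(b)] For $\gamma=1+K\lambda$, some random bid $b\in[0,1]$ gives $\CE_{\lambda}Z_{\gamma J}\le\gamma w(J)$ for all $a\in[0,1]$.
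\end{itemize}
\end{lemma}

\begin{proof}
We have $1/2\le\gamma\le3/2$, and the constants $c,C$ below do not depend on $K$. If $J=0$, bid $0$. If $0<J\le1/(2\lambda)$, use $\mu_{-\lambda,\gamma J}$ in (a) and $\nu_{\lambda,\gamma J}$ in (b). Proposition \ref{compare}(b) and (c) give, respectively,
\begin{align*}
w_{-\lambda}(\gamma J)&\ge w(\gamma J)-C\lambda\sigma^2\ge\gamma w(J)+(cK-C)\lambda\sigma^2,\\
w_{\lambda}(\gamma J)&\le w(\gamma J)+C\lambda\sigma^2\le\gamma w(J)-(cK-C)\lambda\sigma^2 .
\end{align*}
In the second line, (c) is applied to the prize $\gamma J$ with the factor $1/\gamma$. Both bounds suffice when $K$ is large.

Now let $J>1/(2\lambda)$. In (a), use the strategy for the pair $(-\lambda,1/(4\lambda))$, whose prize is smaller than $\gamma J$. For large $K$, \eqref{large} shows that it guarantees $\log2-C\lambda\ge\gamma\log2\ge\gamma w(J)$. In (b), bid $1$. Then $Z_{\gamma J}\le\log2\le\gamma(\log2-C\lambda)\le\gamma w(J)$, again by \eqref{large}.
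\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix $0<\lambda\le1/(2K)$. At each turn, let $x$ be $A$'s current share and let $J=\theta^+-\theta^-$.

Player $A$ bids $xa$, with $a$ from Lemma \ref{safe}(a), and moves greedily. Once $\theta=\infty$ she bids $0$, and greedy moves keep $\theta$ infinite until she wins. While $\theta$ is finite, its next value is at least $\theta-w(J)+J\one_{a>b}$. So for $\gamma=1-K\lambda$, the quantity $\log x+\gamma\theta$ increases by at least $Z_{\gamma J}-\gamma w(J)$. By the lemma, $x^{-\lambda}e^{-\lambda\gamma\theta}$ is a nonnegative supermartingale, whatever $B$ does. It is at least $1$ at $\mathcal B$. Hence
\begin{equation}\label{boundA}
1-v_A(G,x)\le x^{-\lambda}e^{-\lambda(1-K\lambda)\theta(G)} .
\end{equation}

Now suppose $\theta(G)<\infty$. As long as $x<1/2$, player $B$ bids $xb$, with $b$ from Lemma \ref{safe}(b), and moves greedily. He can afford these bids, and he wins ties. If $x=0$ he wins every remaining bid. When $J=\infty$ he takes $b=1$, so $\theta$ stays finite. Thus $A$ cannot win unless her share first reaches $1/2$. Until then, $(2x)^\lambda e^{\lambda(1+K\lambda)\theta}$ is a nonnegative supermartingale, and at that time it is at least $1$. Hence
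\begin{equation}\label{boundB}
1-v_B(G,x)\le(2x)^{\lambda}e^{\lambda(1+K\lambda)\theta(G)} .
\end{equation}

Write $\xi=\log(1/x)$ and $\theta=\theta(G)$ for the initial values. We may assume that $\theta$ is finite and different from $\xi$. Take
\[
\lambda=\frac{|\theta-\xi|}{2K\max(\theta,\xi)},
\]
and use \eqref{boundA} if $\theta>\xi$ and \eqref{boundB} if $\theta<\xi$. In either case the right side is at most
\[
2\exp\Bigl(-\frac{(\theta-\xi)^2}{4K\max(\theta,\xi)}\Bigr)\le2e^{-t^2/(4K)} .\qedhere
\]
\end{proof}

The threshold $\rho$ measures how poor $A$ can afford to be. Combining it with its counterpart for $B$ gives a single scale on which every game has a transition of bounded width. Let $\theta^*$ be defined like $\theta$ with the players exchanged, and put
\[
\tau(G)=\sqrt{\theta^*(G)}-\sqrt{\theta(G)},\qquad \chi(x)=\sqrt{\log\tfrac1{1-x}}-\sqrt{\log\tfrac1x}.
\]
At most one of $\theta,\theta^*$ is infinite, since at most one player can win surely.

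\begin{corollary}
For every position $G$ and $0<x<1$, the player favored by the sign of $\chi(x)-\tau(G)$, namely $A$ if it is positive and $B$ if it is negative, can win with probability at least $1-2e^{-c(\chi(x)-\tau(G))^2}$.
\end{corollary}

\begin{proof}
The proof of (1) did not use the tie rule at equal holdings, so it applies with the players exchanged. If $t^*$ is the corresponding value of $t$, then $\chi(x)-\tau(G)=t-t^*$. One of $t$ and $-t^*$ has the sign of this difference and at least half its size.
\end{proof}

\subsection{The Width of the Transition}

To prove (2), we let $B$ seek risk instead of avoiding it.

\begin{lemma}\label{bold}
For all sufficiently small $\lambda>0$ and all $J\in[0,\infty]$, some random bid $b\in[0,1]$ gives
\[
\E\min\bigl(e^{-\lambda Z_J},e\bigr)\ge\exp\bigl(-\lambda w(J)+c\lambda^2\sigma^2\bigr)\qquad\text{for all }a\in[0,1].
\]
\end{lemma}

\begin{proof}
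If $J=0$, bid $0$. By \eqref{large}, there is an absolute constant $H\ge1$ such that $w(J)\ge\log2-\lambda/22$ whenever $J>H/\lambda$. For such $J$, bid uniformly on $[0,1]$ with probability $p=\lambda/3$, and bid $1$ otherwise. The outcomes with $b\ge a$ contribute
\[
(1-p)(2-a)^{-\lambda}+p\int_0^{1-a}(1+y)^{-\lambda}\,dy .
\]
This increases with $a$, because $(1-p)\lambda\ge2p$. At $a=0$ it is at least $2^{-\lambda}(1+p\lambda(1-\log2))\ge2^{-\lambda}e^{\lambda^2/11}$, which suffices.

For $0<J\le H/\lambda$, put $\lambda'=\lambda/H$ and use $\nu_{-\lambda',J}$. By Proposition \ref{compare}(b),
\[
\CE_{-\lambda'}Z_J\le w(J)-c\lambda\sigma^2 .
\]
Let $\tilde Z=\max(Z_J,-1/\lambda)$. We need the same bound for $\CE_{-\lambda}\tilde Z$, which is at most $\CE_{-\lambda'}\tilde Z$. We may assume $a\le L$, since a larger bid lowers $Z_J$ almost surely. If $L\le1/2$, then $\tilde Z=Z_J$. Otherwise $\sigma\ge c$, and \eqref{apriori} gives $\E e^{-Z_J/2}\le\E(1-L+b)^{-1/2}\le C$. So the truncation lowers $\E e^{-\lambda'Z_J}$, which is at least $1/2$, by at most $Ce^{-1/(4\lambda)}$. It therefore raises $\CE_{-\lambda'}Z_J$ by at most $C\lambda^{-1}e^{-1/(4\lambda)}=o(\lambda)$.
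\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $\theta_0=\theta(G)$. Fix an absolute constant $k\ge2$ such that part (1) gives $v_B\ge1/2$ whenever $\sqrt{\log(1/x)}\ge\sqrt\theta+k$. Put
\[
D=(2t+k)\sqrt{\theta_0},\qquad \epsilon=D/\theta_0,\qquad \lambda=\epsilon/\eta,
\]
where $\eta\le1$ is a small absolute constant fixed below. By taking the constant $c$ in the hypothesis small enough, we may assume that $\lambda$ is as small as we like and that $\theta_0\ge k^2$. Define
\[
\psi(s)=s+\epsilon\sqrt{1+(s-\theta_0)^2},\qquad M=x^{-\lambda}e^{-\lambda\psi(\theta)},
\]
where $x$ and $\theta$ now denote current values, and $M=0$ if $\theta=\infty$. Note that $|\psi'-1|\le\epsilon$ and $0\le\psi''\le\epsilon$.

Consider a turn with $0<x<1/2$ and $\theta<\infty$. Put $J=\theta^+-\theta^-$, $J'=\psi(\theta^+)-\psi(\theta^-)$ and $\delta=\psi(\theta)-\psi(\theta^-)\in[0,1]$. Let $\gamma=\psi'(\theta^-)$. By convexity, $\delta\ge\gamma w(J)$. If $J$ is finite, then $\gamma J\le J'\le\gamma J+\epsilon J^2$, so Proposition \ref{compare}(a) and (c) give
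\[
w(J')\le w(\gamma J)+C\epsilon\sigma^2\le\gamma w(J)+C\epsilon\sigma^2\le\delta+C\epsilon\sigma^2 .
\]
The resulting bound is immediate if $J=\infty$. Player $B$ bids $xb$, with $b$ from Lemma \ref{bold} for the prize $J'$, and moves greedily. The next value $M'$ is at least $Me^{\lambda\delta}e^{-\lambda Z_{J'}}$. Since $\sigma(J')\ge\sigma/2$,
\[
\E\min(M',e^2M)\ge M\exp\bigl((c-C\eta)\lambda^2\sigma^2\bigr)\ge M
\]
once $\eta$ is small.

Player $B$ continues until he \emph{succeeds}, meaning that $M\ge e^{3\lambda D}$ or the token reaches $\mathcal B$, or else \emph{fails}, meaning that $x\ge1/2$ or $\theta=\infty$. Up to that time, $\min(M,e^{2+3\lambda D})$ is a submartingale.

Since $\psi\ge\epsilon\theta_0=D$ on $[0,\infty)$, we have $M\le2e^{-\lambda D}$ on failure. At the start, $0\le\theta_0-\log(1/x)\le2t\sqrt{\theta_0}$ and $\lambda k\sqrt{\theta_0}\ge k^2\ge4$, so $4e^{-\lambda D}\le M\le1$. By optional stopping, he succeeds with probability at least $2e^{-2-4\lambda D}$.

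If $M\ge e^{3\lambda D}$, then
\[
\log(1/x)\ge\theta+\frac{k|\theta-\theta_0|}{\sqrt{\theta_0}}+3k\sqrt{\theta_0}\ge\bigl(\sqrt\theta+k\bigr)^2,
\]
where we used $2\sqrt\theta\le2\sqrt{\theta_0}+(\theta-\theta_0)/\sqrt{\theta_0}$. He now switches to the strategy of part (1) and wins with probability at least $1/2$. In all, he wins with probability at least
\[
e^{-2-4\lambda D}=\exp\bigl(-2-4(2t+k)^2/\eta\bigr)\ge e^{-Ct^2}.\qedhere
\]
\end{proof}

\subsection{Whole Chips}\label{whole}

We return to discrete games by rounding bids, as in \cite[Theorem 4.1]{AIT}.

\begin{corollary}\label{discrete}
Suppose every play from $G$ lasts at most $T$ turns, and the players have $N_A,N_B\ge2T$ indivisible chips. Then Theorem \ref{main} holds with $x=N_A/(N_A+N_B)$, with other absolute constants, under any rule for breaking ties.
\end{corollary}

\begin{proof}
A player sets $T$ chips aside and follows a real-valued strategy in an imagined game where those chips belong to the opponent. When the strategy calls for a bid $\alpha$, she bids $\lfloor\alpha\rfloor+1$. This draws at most one chip from the reserve each turn, so her bids are legal. The opponent's bids are legal in the imagined game, and she wins the real bid whenever she wins the imagined one. If she wins only the real bid, she proceeds as though the opponent had told her to move. She thus keeps the guarantee of the imagined game.

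Whichever player does this, $A$'s imagined share lies in $[x/2,3x/2]\cap(0,1)$. So $t$ changes by at most $\sqrt{\log2}<1$, and it increases when the player is $B$. Adjusting $c$ and $C$ absorbs the change.
\end{proof}

\section{Computing the Threshold}\label{computing}

The thresholds of all positions are found in one pass through the graph, with one evaluation of the fixed function $w$ per position. The number of chips plays no part. We now see what the recursion gives.

\subsection{Comparison with Richman Values}

The \textbf{Richman value} is defined by $R(\mathcal A)=0$, $R(\mathcal B)=1$ and the rule that $f=1-R$ satisfies $f=(f^++f^-)/2$. For $\gamma>0$, the function $\gamma\log(1/R)$ therefore obeys \eqref{recursion} with $w$ replaced by
\[
u_\gamma(J)=\gamma\log\frac{2}{1+e^{-J/\gamma}} .
\]
For fixed $0<J<\infty$, this increases strictly from $0$ to $J/2$ as $\gamma$ runs over $(0,\infty)$. By Proposition \ref{compare}, $w(J)/J$ is positive and strictly decreasing, with limit $1/2$ at $0$. So there is a unique $\gamma(J)$ with $u_{\gamma(J)}(J)=w(J)$, and it is continuous in $J$. Let $\gamma_-$ and $\gamma_+$ be its infimum and supremum.

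\begin{theorem}\label{richman}
We have $0<\gamma_-<1$ and $3/2\le\gamma_+<\infty$. Every position of a finite acyclic game satisfies
\[
R^{\gamma_+}\le\rho\le R^{\gamma_-}.
\]
For each $0<J<\infty$ there is a sequence of games with $R\to0$ and $\log\rho/\log R\to\gamma(J)$. In particular, neither exponent can be improved.
\end{theorem}

\begin{proof}
Since $u_\gamma(J)=J/2-J^2/(8\gamma)+O(J^4)$ for fixed $\gamma$, Proposition \ref{compare}(d) gives $\gamma(J)\to3/2$ as $J\to0$. By \eqref{large}, $\gamma(J)\to1$ as $J\to\infty$. Also $u_1(J)\ge\log2-e^{-J}>w(J)$ for large $J$, so $\gamma(J)<1$ there. This proves the claims about $\gamma_\pm$. As $u_{\gamma_-}\le w\le u_{\gamma_+}$ on $[0,\infty]$ and the recursion is monotone, induction gives $\gamma_-\log(1/R)\le\theta\le\gamma_+\log(1/R)$.

Now fix $J$ and put $\ell=w(J)$. Consider positions $(s,T)$, from which $A$ moves to $(s+J-\ell,T-1)$ and $B$ moves to $(s-\ell,T-1)$. Player $B$ has won if $s\le0$, and $A$ has won if $s>0$ and $T=0$. Let $F(s,T)$ be either $\theta$ or $\gamma(J)\log(1/R)$, and let $W$ be $w$ or $u_{\gamma(J)}$ accordingly. In both cases the recursion is monotone, $W$ is bounded, $W(J)=\ell$, and $W(\alpha J)<\alpha\ell$ for $\alpha>1$.

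By induction, $F(s,T)$ is nondecreasing in $s$, nonincreasing in $T$, and at least $s$. For $s>0$, its limit $F(s)$ as $T\to\infty$ satisfies the recursion and is at most $W(\infty)\lceil s/\ell\rceil$. So $\alpha=\sup_{s>0}F(s)/(s+\ell)$ is finite. Suppose $\alpha>1$, and put $\delta=\alpha\ell-W(\alpha J)>0$. Induction on $j\ge0$ gives
\[
F(s)\le\alpha(s+\ell)-j\delta\qquad\text{for }s>(j-1)\ell .
\]
Taking $j=\lceil s/\ell\rceil\ge(s+\ell)/(2\ell)$ yields $\alpha\le\alpha-\delta/(2\ell)$, a contradiction. Hence $s\le F(s)\le s+\ell$ for both choices of $F$. Let $s\to\infty$, with $T$ large enough for each $s$.
\end{proof}

Thus two positions whose Richman values agree up to a constant factor can call for polynomially different shares under all-pay bidding.

\subsection{Races}

Let $G(m,n)$ be the game with $n$ turns in which $A$ wins if she makes at least $m$ of the moves. Sudden death is $G(1,n)$.

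\begin{prop}
Fix $0<p<1/2$ and let $I(p)=\sup_{0\le J<\infty}(w(J)-pJ)$. Then
\[
\theta\bigl(G(\lceil pn\rceil,n)\bigr)=nI(p)+O_p(\sqrt n).
\]
\end{prop}

\begin{proof}
Write $\theta(m,n)=\theta(G(m,n))$, which is nonincreasing in $m$. The function $nw(J)-(m-1)J$ satisfies \eqref{recursion} and is at most $\theta$ when $m=0$ or $n=0$. It is therefore at most $\theta$ everywhere, which gives the lower bound.

For $m\ge2$, the inequality $w(J)\le I(p)+pJ$ gives
\[
\theta(m,n)\le I(p)+p\,\theta(m-1,n-1)+(1-p)\,\theta(m,n-1),
\]
while $\theta(1,n)=n\log2$. Iterating, $\theta(m,n)\le nI(p)+\E(n-S)_+\log2$, where $S$ is the time of the $(m-1)$st success in independent trials with success probability $p$. For $m=\lceil pn\rceil$, the variable $S$ has mean $n+O_p(1)$ and variance $O_p(n)$.
\end{proof}

\subsection{A Poisson Law}

When $m$ is fixed, we can find the whole shape of the transition. Let $\Pi_j(y)=e^{-y}\sum_{0\le i<j}y^i/i!$ be the probability that a Poisson variable of mean $y$ is less than $j$. Then $\Pi_0=0$, and $\Pi_j'=\Pi_{j-1}-\Pi_j$ for $j\ge1$.

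\begin{theorem}\label{poisson}
Fix $m\ge1$ and $z>0$, and let $x_n=2^{-n}e^{z\sqrt n}$. With real-valued bids,
\[
\lim_{n\to\infty}v_B\bigl(G(m,n),x_n\bigr)=1-\lim_{n\to\infty}v_A\bigl(G(m,n),x_n\bigr)=\Pi_m\Bigl(\frac{z^2}{4\kappa}\Bigr),
\]
where $\kappa=\int_0^1\log\bigl(\frac2{2-a}\bigr)\frac{da}{1+a}$.
\end{theorem}

We describe play by states $(j,k,s)$, where $A$ needs $j$ more moves, $k$ turns remain, and $s=\log(2^kx)$. Bids $xa$ and $xb$ with $a,b\in[0,1]$ lead to
\begin{equation}\label{step}
(j-\one_{a>b},\ k-1,\ s-D),\qquad D=\log\frac2{1-a+b}\ge0 .
\end{equation}
Player $A$ may assume that every turn has this form. She records a bid $b>1$ as $b=1$, and ignores any extra chips or moves that she receives. Player $B$ may assume the same while $x<1/2$, by counting every bid that $A$ wins as a move for her.

\begin{lemma}\label{taylor}
Let $y(r,\zeta)$ be smooth on $[0,1]\times\mathbb R$, and let $\Pi_j\circ y$ have bounded first and second derivatives for $j\le m$. Suppose that on a compact set $Q$ we have $y>0$, $y_\zeta>0$ and $y_r=-\kappa'y_\zeta^2$, where $\kappa'>0$ is constant. Put $F=\Pi_j(y(k/n,s/\sqrt n))$, and let $F'$ be its value after \eqref{step}. For large $n$, the following hold whenever $1\le j\le m$, $k\ge1$ and $(k/n,s/\sqrt n)\in Q$.
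\begin{itemize}
\item[(a)] If $\kappa'>\kappa$, some random bid $a\in[0,1)$ gives $\E F'\le F$ for all $b\in[0,1]$.
\item[(b)] If $\kappa'<\kappa$, some random bid $b\in[0,1]$ gives $\E F'\ge F$ for all $a\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\kappa'=(1+2\delta)\kappa$, $p=y_\zeta/\sqrt n$ and $\epsilon=(1+\delta)p$. Let $a$ have density $\epsilon/(1+a)$ on $(0,1)$, with the remaining mass at $0$. Fix $b\in[0,1]$ and put $h=\log\frac2{1+b}$, which has the order of $1-b$. Then
\[
\PP(a>b)=\epsilon h,\qquad \E[D;\,a>b]=O(\epsilon h),\qquad \E D^2=O(h+\epsilon),
\]
and
\[
\E D=h+\epsilon\int_0^1\log\Bigl(\frac{1+b}{1-a+b}\Bigr)\frac{da}{1+a}=h+\epsilon\kappa+O(\epsilon h).
\]
The last step holds because the integral is bounded in $b$, is Lipschitz on $[1/2,1]$, and equals $\kappa$ at $b=1$.

Let $q=\Pi_j(y)-\Pi_{j-1}(y)=-\Pi_j'(y)$. Taylor's theorem gives
\[
F'-F=q\Bigl(\frac{y_r}n+pD-\one_{a>b}\Bigr)+O\Bigl(\frac{D^2}n+\frac1{n^2}\Bigr)+\one_{a>b}\,O\Bigl(\frac D{\sqrt n}+\frac1n\Bigr).
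\]
Taking expectations and using $y_r/n=-\kappa'p^2$, we obtain
\[
\E F'-F=-\delta q\,(\kappa p^2+ph)+O\bigl(h/n+n^{-3/2}\bigr).
\]
On $Q$, both $q$ and $p\sqrt n$ are bounded below. So for large $n$ the right side has the sign of $-\delta$, uniformly in $b$ and in the state. This proves (a).

For (b), player $B$ bids $1-a'$, where $a'$ has the distribution above. The step \eqref{step} depends only on the difference $a-(1-a')=a'-(1-a)$, so the same computation applies with $1-a$ in place of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Fix a small $\eta>0$. The point $(r,\zeta)=(k/n,s/\sqrt n)$ starts at $(1,z)$, and neither coordinate increases.

For player $A$, put $\beta=z/(2\kappa)$ and $\ell=\beta\zeta-(\kappa+\eta)\beta^2r$. Let $y=\phi(\ell)$, where $\phi$ is smooth, nonnegative and nondecreasing, is constant on $(-\infty,0]$, and is the identity on $[\eta,\infty)$. Let $Q=\{0\le r\le1,\ \zeta\le z,\ \ell\ge\eta\}$. She follows Lemma \ref{taylor}(a) until $j=0$ or the point leaves $Q$. One of these happens by the time $k=0$, since then $s\le0$. If she stops with $j\ge1$, then $y\le\eta$ and $F\ge e^{-\eta}$. As $F$ is a nonnegative supermartingale,
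\[
1-v_A\le e^\eta\,\Pi_m\Bigl(\frac{z^2}{4\kappa}-\eta\beta^2\Bigr).
\]

For player $B$, take
\[
y=\frac{(\zeta+\eta)^2}{4(\kappa-\eta)(r+\eta^3)},\qquad Q=[\eta^3,1]\times[0,z].
\]
For large $n$ we have $x=2^{-k}e^s<1/2$ on $Q$. He follows Lemma \ref{taylor}(b) until $j=0$ or the point leaves $Q$. If he stops with $j\ge1$ and $s<0$, then $x<2^{-k}$, and he wins by bidding the amount of $A$'s holding at every remaining turn. If he stops with $j=0$, then $F=0$. In the remaining case $r<\eta^3$ and $\zeta\ge0$, so $y\ge1/(8\kappa\eta)$. As $F$ is a submartingale bounded by $1$,
\[
v_B\ge\Pi_m\bigl(y(1,z)\bigr)-\Pi_m\Bigl(\frac1{8\kappa\eta}\Bigr).
\]
Let $n\to\infty$ and then $\eta\to0$, and use $v_A+v_B\le1$.
\end{proof}

\section{Acknowledgements}

The model, and the idea of obtaining one player's bids by reversing the other's, are due to Menz, Wang and Xie \cite{MWX}. The ratio $x/\rho$ is the analogue of the safety ratio of Lazarus, Loeb, Propp and Ullman \cite{LLPU96}. Random bids proportional to one's budget, analyzed by martingales, were used for mean-payoff games in \cite{AJZ}. Maximizing the expected logarithm of one's capital is Kelly's criterion \cite{Kelly}. The integral equation in Proposition \ref{reverse} follows Karlin's approach to games of timing \cite{Karlin}; see also \cite{BT} for all-pay auctions with spillovers. The scaling argument in the proof of Theorem \ref{richman} is a standard one for concave operators \cite{Kras}.

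\end{document}
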